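# THE COST OF CHOOSING SEVERAL SMOOTHING PARAMETERS IN BAYESIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

A vector of $N$ function values is observed with independent sub-Gaussian errors of common variance $v$. It is estimated by the Bayes rule for a Gaussian prior whose covariance is a nonnegative combination of $q$ given matrices, the $q$ weights being chosen from the data. Nothing is assumed about the function, the design or the matrices. Let $vr$ be the least total risk attainable with fixed weights and let $\Pi=q\log(3+r/q)$. It is shown that Mallows' criterion, with $v$ known, adds at most a constant times $v\{(r\Pi)^{1/2}+\Pi\}$ to this risk, whatever the value of $N$. It is therefore asymptotically optimal whenever $q/r\to0$. Corresponding results hold for generalised cross validation under a trace condition on the region searched. With $v$ known, a mixture of the Bayes rules adds at most a constant times $v\Pi$. For $2\le q\le r$ and $r$ large, neither order can be improved for the least favourable matrices. The logarithm disappears from the first bound when the matrices commute and the search is unrestricted. The results are applied to Brownian sheet priors with arbitrary design points.

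*AMS 2020 subject classifications.* Primary 62G08; secondary 62J07, 62J10, 62C20.

*Key words and phrases.* Bayes estimate, generalised cross validation, variance components, oracle inequality, Brownian sheet.

**1. Introduction and summary.** Suppose that
$$y=F+\varepsilon ,$$
where $F\in\mathbb R^N$ holds the values of a regression function at $N$ design points. The errors $\varepsilon_i$ are independent with mean zero and variance $v$, and $E\exp\{\varepsilon_i^2/(\kappa v)\}\le2$ for some $\kappa$. Given nonnegative definite $N\times N$ matrices $K_1,\dots,K_q$, put
$$K_\theta=\sum_{j=1}^q\theta_jK_j,\qquad S_\theta=(I+K_\theta)^{-1},\qquad A_\theta=I-S_\theta,\qquad \theta\in[0,\infty)^q .$$
For normal errors, $A_\theta y$ is the Bayes estimate under the prior $N(0,vK_\theta)$. Let $\mathcal B$ be the closure of the set of all $A_\theta$. It includes the estimates in which some components have flat priors.

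Barry (1986) used an estimate of this kind on the unit square. His prior has a flat constant term, two Brownian main effects and a Brownian sheet interaction, and he interpreted the method as an analysis of variance components. His risk bounds are for variances fixed in advance. In his computations the three smoothing parameters came from generalised cross validation, and he left open whether that choice does what the theory requires. The same question arises in smoothing spline analysis of variance, additive models, linear mixed models and multiple kernel regression. How much accuracy is lost by letting the data choose $q$ variances? We find the worst-case order of the loss.

Let $\mathcal A$ be a nonempty, closed, nonrandom subset of $\mathcal B$, the region to be searched. Define
$$L(A)=|Ay-F|^2/v,\qquad r(A)=EL(A)=|(I-A)F|^2/v+\operatorname{tr}A^2,\qquad r_*=\min_{\mathcal A}r(A),$$
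$$\Pi(R)=q\log(3+R/q).$$
Expectations are taken with $F$ fixed. The letter $C$ denotes constants depending only on $\kappa$. The criteria of Mallows (1973) and of Craven and Wahba (1979) are
$$U(A)=|y-Ay|^2+2v\operatorname{tr}A,\qquad G(A)=\frac{|y-Ay|^2}{(1-\operatorname{tr}A/N)^2}.$$
The first requires $v$ to be known. The second needs some restriction, for it is constant when $q=1$ and $K_1=I$. When using $G$ we assume that, for some $\eta\le\frac12$,
$$\operatorname{tr}A\le\eta N\quad\text{and}\quad(\operatorname{tr}A)^2/N\le\eta\operatorname{tr}A^2+q\qquad\text{for all }A\in\mathcal A. \tag{1.1}$$
This is a form of Craven and Wahba's condition, and it does not involve $F$. For $N\ge4$ it holds with $\eta=N^{-1/2}$ if the search is confined to $\operatorname{tr}A\le N^{1/2}$.

The main result, proved in Section 5, is the following.

THEOREM. *Let $\hat A$ minimise $U$ over $\mathcal A$ and put $\beta=1$; or let $\hat A$ minimise $G$, assume (1.1) and put $\beta=(1-\eta)^{-3}$. Then, for all $N$, $F$ and $K_1,\dots,K_q$,*
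$$EL(\hat A)\le\beta r_*+C\big[\{r_*\Pi(r_*)\}^{1/2}+\Pi(r_*)\big]. \tag{1.2}$$
*If $v$ is known, there is a data-dependent mixture $\tilde A$ of members of $\mathcal A$ with*
$$EL(\tilde A)\le r_*+C\,\Pi(r_*). \tag{1.3}$$

We also show that $L(\hat A)/\min_{\mathcal A}L\to1$ in probability if $q/r_*\to0$ and, in the case of $G$, $\eta\to0$. Section 7 shows that the remainders have the right order.

THEOREM. *Let the errors be normal with $v$ known, let $\mathcal A=\mathcal B$, and let $2\le q\le R$ with $R\ge254$. For suitable $N$ and $K_1,\dots,K_q$, every rule for selecting a member of $\mathcal B$ has risk at least $r_*+c\{R\,\Pi(R)\}^{1/2}$ at some $F$ with $r_*\le R$. For another choice of the matrices, every estimator has risk at least $r_*+c\,\Pi(R)$ at some such $F$. Here $c>0$ is an absolute constant.*

The case $q=1$ is well understood. Li (1986) proved the asymptotic optimality of $U$ when $r_*\to\infty$, and that of $G$ under a further condition on the eigenvalues. Kneip (1994) obtained a remainder of order $r_*^{1/2}+1$. Bellec and Yang (2020) obtained a bounded remainder by mixing, and also treated finite unions of one-parameter families. These arguments use smoothers that commute and are totally ordered. Both properties can fail when $q\ge2$, and our lower bounds show that both remainders can fail with them.

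For several parameters, Gu and Wahba (1991) gave an algorithm for minimising $G$. Gu and Ma (2005) and Gu (2013) show that the criteria track the loss at nonrandom parameter values. Finite families of smoothers are treated by Li (1987), Arlot and Bach (2009), Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018). In the last three papers the logarithm of the size of the family plays the part of $\Pi$. A mesh with polynomially many values of each $\theta_j$ thus costs $q\log N$, and the comparison is with the best point of the mesh. We know of no earlier bound for $q\ge2$ that covers all parameter values and all matrices and depends only on $q$ and $r_*$.

The proof begins with an elementary fact: the degrees of freedom of one component fall when any other variance rises. In Section 2 we deduce that the matrices $K_\theta$ with $\operatorname{tr}A_\theta^2\le R$ are small outside one of $e^{2q}$ subspaces of dimension $O(R)$. In Section 3 this is used to place the fitted vectors near algebraic varieties whose log degree is of order $\Pi(R)$. Section 4 turns that into a uniform deviation bound. Section 6 removes the logarithm from (1.2) for Mallows' criterion with commuting matrices and an unrestricted search, which covers Barry's equally spaced grid. Section 8 returns to his prior with arbitrary designs in any dimension.

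From now on we take $v=1$, except in Section 8. Matrices are ordered by their quadratic forms, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The vectors $g$ and $\tilde g$ are independent and standard normal.

**2. Degrees of freedom.** The degrees of freedom of the $j$th component are
$$d_j(\theta)=\theta_j\operatorname{tr}(K_jS_\theta).$$
They are nonnegative and add up to $\operatorname{tr}A_\theta$. Let $\theta\vee\theta'$ be the coordinatewise maximum. Its $j$th coordinate is that of $\theta$ or of $\theta'$, while $S_{\theta\vee\theta'}$ lies below both $S_\theta$ and $S_{\theta'}$. Hence
$$d_j(\theta\vee\theta')\le\max\{d_j(\theta),d_j(\theta')\}. \tag{2.1}$$

LEMMA 2.1. *Let $D>0$ and $0<\tau\le1$. The set $\{\theta:\operatorname{tr}A_\theta\le D\}$ can be divided into at most $(2e/\tau)^{q\tau}$ classes with the following property. For each class there is a subspace $V$ with $\dim V\le4D/\tau$ such that $u'K_\theta u\le|u|^2$ for all $u\perp V$ and all $\theta$ in the class.*

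PROOF. Put $w=D/(q\tau)$ and classify $\theta$ by the integers $n_j=\lfloor d_j(\theta)/w\rfloor$. Their sum is at most $k=\lfloor q\tau\rfloor$. The number of classes is therefore at most $\binom{q+k}{k}\le(2e/\tau)^{q\tau}$.

A class is contained in the set
$$\Gamma=\{\theta:d_j(\theta)\le(n_j+1)w\text{ for all }j\},$$
on which $\operatorname{tr}A_\theta\le(q\tau+q)w\le2D/\tau$. By (2.1), $\Gamma$ is closed under $\vee$. So the $A_\theta$ with $\theta\in\Gamma$ form an increasing net bounded by $I$. Its limit $\bar A$ dominates all of them and has trace at most $2D/\tau$.

Let $V$ be spanned by the eigenvectors of $\bar A$ with eigenvalue above $\frac12$, so that $\dim V\le4D/\tau$. Let $P$ project onto $V^\perp$. For $\theta\in\Gamma$ we have $S_\theta\ge I-\bar A\ge\frac12P$. Thus, for $u\perp V$,
$$u'(I+K_\theta)u=\sup_x(2u'x-x'S_\theta x)\le\sup_x(2u'x-\tfrac12|Px|^2)=2|u|^2.\qquad\square$$

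The risk controls only $\operatorname{tr}A_\theta^2$, which may be far smaller than $\operatorname{tr}A_\theta$. Repeated use of the lemma overcomes this. Write $\Theta(R)=\{\theta:\operatorname{tr}A_\theta^2\le R\}$.

THEOREM 2.2. *For $R>0$, the set $\Theta(R)$ can be divided into at most $e^{2q}$ classes with the following property. For each class there is a subspace $V$ with $\dim V\le2^{18}R$ such that, if $P$ projects onto $V^\perp$ and $M_\theta=PK_\theta P$, then throughout the class*
$$\|M_\theta\|\le\tfrac12,\qquad\operatorname{tr}M_\theta^2\le4R. \tag{2.2}$$
*If the $K_j$ are diagonal, each $V$ is spanned by coordinate vectors.*

PROOF. Since $\min(1,\lambda)\le2\lambda/(1+\lambda)$, the eigenvalues of $K_\theta$ satisfy
$$\sum_i\min(1,\lambda_i)^2\le4R \tag{2.3}$$
for $\theta\in\Theta(R)$. By interlacing, (2.3) also holds for the compression of $K_\theta$ to any subspace.

Put $m_l=2^{10}16^lR$ and $\tau_l=2^{-l}$. Suppose that a class has been given a subspace $V_{l+1}$ of dimension at most $m_{l+1}$. Apply Lemma 2.1, with $\tau=\tau_l$, to the compressions of the matrices $K_j/\tau_l$ to $V_{l+1}$. By (2.3) and the Cauchy–Schwarz inequality we may take $D=2(Rm_{l+1})^{1/2}/\tau_l$. The class splits into at most $(2e/\tau_l)^{q\tau_l}$ parts. Each part has a subspace $V_l\subset V_{l+1}$ with
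$$\dim V_l\le8(Rm_{l+1})^{1/2}/\tau_l^2=m_l,$$
and $u'K_\theta u\le\tau_l|u|^2$ for $u\in V_{l+1}\cap V_l^\perp$.

Start from the single class $\Theta(R)$, with $V_{l+1}=\mathbb R^N$ and $l\ge2$ so large that $m_{l+1}\ge N$. Descend to $l=2$ and put $V=V_2$. The logarithm of the number of classes is at most
$$q\sum_{l\ge2}2^{-l}\log(2^{l+1}e)<2q.$$
A vector $u\perp V$ is an orthogonal sum of vectors $u_l\in V_{l+1}\cap V_l^\perp$, so
$$(u'K_\theta u)^{1/2}\le\sum_l\tau_l^{1/2}|u_l|\le\Big(\sum_{l\ge2}\tau_l\Big)^{1/2}|u|.$$
This is the first inequality in (2.2), and the second now follows from (2.3). For diagonal $K_j$, every $\bar A$ in the construction is diagonal. $\square$

Below, $M_\theta$ always refers to the class containing $\theta$.

**3. The fitted vectors.** Let $\mathcal N(\delta,\mathcal W)$ be the largest number of points of $\mathcal W$ with mutual distances exceeding $\delta$. If $|w|\le a$ on $\mathcal W$, Dudley's inequality and Gaussian concentration give
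$$\Big\|\sup_{w\in\mathcal W}|g'w|\Big\|_p\le C\int_0^a\{\log\mathcal N(\delta,\mathcal W)\}^{1/2}d\delta+Cap^{1/2},\qquad p\ge1; \tag{3.1}$$
see Ledoux and Talagrand (1991). We also use two classical facts.

(i) Consider $m+q$ polynomial equations in $(\theta,z)\in\mathbb C^q\times\mathbb C^m$, each of degree at most $\nu$ in $\theta$ and at most one in $z$. They have at most $\binom{m+q}{q}\nu^q$ isolated solutions. This is the multihomogeneous Bézout theorem [Morgan and Sommese (1987)].

(ii) Let $Z\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $k\ge1$ and let $x\in Z$. The part of $Z$ within distance $s$ of $x$ has $2k$-dimensional volume at least $\pi^ks^{2k}/k!$ and at most $\deg Z$ times this number. The lower bound is Lelong's; see Chirka (1989). Demmel (1988) used such bounds to measure neighbourhoods of varieties.

LEMMA 3.1. *Let*
$$w(\theta)=w_0(\theta)+J(\theta)H(\theta)^{-1}z_0(\theta)\in\mathbb C^N$$
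*be defined where the $m\times m$ matrix $H(\theta)$ is invertible. Suppose that all entries of $w_0,J,H,z_0$ are polynomials in $\theta\in\mathbb C^q$ of degree at most $\nu$, where $\nu\ge1$. If $\mathcal W$ is the set of values of $w$ of norm at most $a$, then*
$$\mathcal N(\delta,\mathcal W)\le\binom{m+q}{q}\nu^q(5a/\delta)^{2q},\qquad0<\delta\le a.$$

PROOF. The closure $Z$ of the image of $w$ is an irreducible variety of dimension $k\le q$, and we may suppose $k\ge1$. A generic system of $k$ affine equations cuts $Z$ in $\deg Z$ points. Over each of them the fibre of $w$ is nonempty and has dimension $q-k$. A further $q-k$ generic affine equations in $\theta$ cut each of these fibres in a nonempty finite set.

Substitute $w=w_0+Jz$ in the first $k$ equations and add the $m$ equations $Hz=z_0$. The resulting system has at least $\deg Z$ isolated solutions. By (i), $\deg Z\le\binom{m+q}{q}\nu^q$.

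Balls of radius $\delta/2$ about $\delta$-separated points of $\mathcal W$ are disjoint. They all lie within distance $5a/2$ of any one of the points. Comparing volumes by (ii) completes the proof. $\square$

THEOREM 3.2. *Let $\Theta\subset\Theta(R)$. Fix vectors $f,f_1$ and a symmetric matrix $S_0$ with $0\le S_0\le I$, and put*
$$w^0_\theta=f_1-S_\theta f,\qquad w^1_\theta=(S_0-S_\theta)w^0_\theta .$$
*Suppose that $|w^0_\theta|\le a$ and $|M_\theta S_\theta f|\le(3+R/q)a$ on $\Theta$. Then, for $j=0,1$, $0<\delta\le a$ and $p\ge1$,*
$$\log\mathcal N(\delta,\{w^j_\theta:\theta\in\Theta\})\le C\,\Pi(R)+Cq\log(a/\delta), \tag{3.2}$$
$$\Big\|\sup_\Theta|g'w^j_\theta|\Big\|_p\le Ca\{\Pi(R)+p\}^{1/2}. \tag{3.3}$$

PROOF. Since $|w^1_\theta|\le a$, (3.3) follows from (3.1) and (3.2). It is enough to prove (3.2) within one class of Theorem 2.2. We drop the subscript $\theta$.

For even $\nu\ge2$ define, on $V^\perp$,
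$$T=\sum_{i<\nu}(-M)^i,\qquad\Xi=(I+M)M^\nu(I-M^\nu)^{-1}.$$
Then $T^{-1}=I+M+\Xi$. Extend $\Xi$ by zero on $V$. By (2.2), $\Xi\ge0$ and $|\Xi u|\le2^{2-\nu}|Mu|$ for all $u$.

Put $\tilde S=(I+K+\Xi)^{-1}$, and define $\tilde w^j$ by using $\tilde S$ in place of $S$. We have $0\le\tilde S\le I$ and $S-\tilde S=\tilde S\,\Xi S$. Therefore
$$|w^0-\tilde w^0|\le2^{2-\nu}(3+R/q)a,\qquad|w^1-\tilde w^1|\le|w^0-\tilde w^0|+2^{1-\nu}a .$$
Both differences are at most $\delta/4$ for some $\nu\le C\log\{(3+R/q)a/\delta\}$.

Let subscripts 1 and 2 refer to the blocks of $V\oplus V^\perp$. The equation $u=\tilde Sx$ is equivalent to
$$(I+K_{11}-K_{12}TK_{21})u_1=x_1-K_{12}Tx_2,\qquad u_2=T(x_2-K_{21}u_1).$$
The matrix on the left is a Schur complement of a positive definite matrix, and so is invertible. Use these equations first with $x=f$ and then with $x=\tilde w^0$. The two vectors $u_1$ together solve a block triangular system of size $m=2\dim V\le2^{19}R$, and $\tilde w^0,\tilde w^1$ are affine functions of its solution. All coefficients are polynomials in $\theta$ of degree at most $2\nu$.

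A $\delta$-separated set of the $w^j$ gives a $\delta/2$-separated set of the $\tilde w^j$, of norm at most $2a$. Now apply Lemma 3.1, noting that $\log\binom{m+q}{q}\le q\log\{e(m+q)/q\}\le C\,\Pi(R)$. $\square$

**4. A uniform deviation bound.** Fix a vector $f_0$ and a symmetric matrix $A_0$ with $0\le A_0\le I$. For $A\in\mathcal B$ define
$$B=A-A_0,\qquad b=AF-f_0,\qquad\rho^2=|b|^2+\operatorname{tr}B^2,$$
$$X(A)=\varepsilon'(b+B\varepsilon)-\operatorname{tr}B,\qquad Y(A)=|b+B\varepsilon|^2-\rho^2 .$$

THEOREM 4.1. *Suppose that $r_0\ge0$ and $r(A)\le2r_0+2\rho^2$ for all $A\in\mathcal B$. Let $t\ge1$. With probability at least $1-e^{-t}$, simultaneously for all $A\in\mathcal B$,*
$$|X(A)|+|Y(A)|\le C(\rho\Lambda^{1/2}+\Lambda),\qquad\text{where }\Lambda=\Pi(r_0)+\Pi(\rho^2)+t .$$

The quadratic terms are handled by the decoupling and self-bounding argument of Krahmer, Mendelson and Rauhut (2014), with Theorem 3.2 supplying the entropy. We need a standard comparison, whose proof is given at the end of the section.

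LEMMA 4.2. *For any bounded sets of vectors $w$ and symmetric matrices $B$, and any $p\ge1$,*
$$\big\|\sup|\varepsilon'w|\big\|_p\le C\big\|\sup|g'w|\big\|_p,\qquad\big\|\sup|\varepsilon'B\varepsilon-\operatorname{tr}B|\big\|_p\le C\big\|\sup|\tilde g'Bg|\big\|_p .$$

PROOF OF THEOREM 4.1. By continuity we need only consider $A=A_\theta$. Fix $R,s>0$ and $p\ge1$, and put $\ell=\{\Pi(R)+p\}^{1/2}$. Unless stated otherwise, suprema are over $\Theta=\{\theta:r(A_\theta)\le R,\ \rho\le s\}$. We first show that
$$\big\|\sup(|X|+|Y|)\big\|_p\le C(s\ell+\ell^2). \tag{4.1}$$
There are two linear terms, $\varepsilon'b$ and $\varepsilon'Bb$, and two quadratic terms, $\varepsilon'B^j\varepsilon-\operatorname{tr}B^j$ for $j=1,2$. Put $S_0=I-A_0$, so that $B=S_0-S_\theta$.

For the linear terms use Theorem 3.2 with $f=F$, $f_1=F-f_0$ and $a=s+q^{1/2}$. Then $w^0=b$, $w^1=Bb$ and $|M_\theta S_\theta F|\le R^{1/2}\le(3+R/q)a$. Lemma 4.2 and (3.3) give the required bound.

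For the quadratic terms put
$$Z=\sup|Bg|,\qquad Z_0=\sup_{\Theta(R)}|M_\theta S_0g| .$$
Within a class, the $M_\theta$ lie in a linear space of dimension at most $q$. They belong to the unit ball of the norm $\max\{\|M\|,(\operatorname{tr}M^2/4R)^{1/2}\}$ on that space. This ball has a $\frac12$-net of at most $5^q$ points, and the supremum of $|MS_0g|$ over the ball is at most twice its maximum over the net. Each $|MS_0g|$ is a 1-Lipschitz function of $g$ with mean at most $2R^{1/2}$. Gaussian concentration and a union bound over the nets of all classes give
$$\|Z_0\|_p\le C(R+q+p)^{1/2}. \tag{4.2}$$

Condition on $g$ and use Theorem 3.2 with $f=g$ and $f_1=S_0g$. Now $w^0=Bg$, $w^1=B^2g$ and $|M_\theta S_\theta g|\le Z_0+Z$. So we may take $a=Z+Z_0/(3+R/q)$. By (3.3) and (4.2),
$$\big\|\sup|\tilde g'B^jg|\big\|_p\le C\ell(\|Z\|_p+\ell),\qquad j=1,2. \tag{4.3}$$
Lemma 4.2, applied to normal errors, then gives
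$$\|Z\|_p^2\le\|Z^2\|_p\le s^2+C\ell(\|Z\|_p+\ell).$$
Hence $\|Z\|_p\le C(s+\ell)$. Substituting in (4.3) and using Lemma 4.2 once more proves (4.1).

For $k=0,1,\dots$ apply (4.1) with $s^2=2^kq$, $R=2r_0+2s^2$ and $p=t+k+1$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$, and these probabilities add up to less than $e^{-t}$. Given $\theta$, use the least $k$ with $\rho^2\le2^kq$. Then $s^2\le2\rho^2+q$ and $k+1\le C\,\Pi(\rho^2)$, so that $\ell^2\le C\Lambda$. The theorem follows. $\square$

PROOF OF LEMMA 4.2. The tails of $\varepsilon_i$ are bounded by a constant times those of $Cg_i$. The tails of $\varepsilon_i^2-1$ are bounded by a constant times those of $Cg_i\tilde g_i$. We may therefore make these replacements in any sum with fixed vector coefficients, at the cost of a factor $C$ in the $L^p$ norm. This follows from symmetrisation and the comparison principle [Ledoux and Talagrand (1991), Lemmas 6.3 and 4.6].

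That proves the first inequality. It also bounds the diagonal part of the centred quadratic form by the diagonal part of $\tilde g'Bg$. For the off-diagonal part, decouple [de la Peña and Giné (1999), Theorem 3.1.1] and then replace each of the two error vectors in turn.

Finally, multiplying $g_i$ and $\tilde g_i$ by the same sign preserves their joint law. Averaging $\tilde g'Bg$ over all such signs leaves its diagonal part. By convexity, the supremum of the diagonal part has $L^p$ norm at most that of the whole. The off-diagonal part then has at most twice that norm. $\square$

**5. Choice of the parameters: the general case.** For $t\ge1$ write
$$\psi(r)=[r\{\Pi(r)+t\}]^{1/2}+\Pi(r)+t .$$
This function is increasing. For every $\alpha>0$ there is a constant $C_\alpha$ with
$$\psi(r)\le\alpha r+C_\alpha(q+t),\qquad\psi\{\alpha(r+q+t)\}\le C_\alpha\psi(r). \tag{5.1}$$

THEOREM 5.1. *Let $\hat A$ minimise $U$ over $\mathcal A$ and put $\beta=1$; or let $\hat A$ minimise $G$, assume (1.1) and put $\beta=(1-\eta)^{-3}$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
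$$\max\{r(\hat A),L(\hat A)\}\le\beta r_*+C\psi(r_*),\qquad\min_{\mathcal A}L\ge r_*-C\psi(r_*). \tag{5.2}$$
*In particular, (1.2) holds.*

PROOF. Use Theorem 4.1 with $A_0=0$, $f_0=F$ and $r_0=0$. Then $\rho^2=r(A)$ and
$$L=r+Y,\qquad U=|\varepsilon|^2+L-2X. \tag{5.3}$$
So, with probability at least $1-e^{-t}$, both $L$ and $U-|\varepsilon|^2$ are within $C\psi(r)$ of $r$ throughout $\mathcal B$.

To treat $G$, put $\mu=\operatorname{tr}A/N$. From (5.3),
$$(1-\mu)^2(G-|\varepsilon|^2)=L-2X+(2\mu-\mu^2)(|\varepsilon|^2-N)-N\mu^2 .$$
By Bernstein's inequality, $\big||\varepsilon|^2-N\big|\le C\{(Nt)^{1/2}+t\}$ with probability at least $1-e^{-t}$. Since $N\mu^2\le\operatorname{tr}A^2\le r$, the term containing $|\varepsilon|^2-N$ is then at most $C\psi(r)$ in absolute value. Condition (1.1) now gives, on $\mathcal A$,
$$(1-\eta)r-C\psi(r)\le G-|\varepsilon|^2\le(1-\eta)^{-2}r+C\psi(r).$$

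For either criterion, compare $\hat A$ with a minimiser of $r$. Writing $\hat r=r(\hat A)$, we obtain
$$\hat r\le\beta r_*+C\psi(r_*)+C\psi(\hat r).$$
As $\beta\le8$, the first part of (5.1) gives $\hat r\le C(r_*+q+t)$. The second part then gives $\psi(\hat r)\le C\psi(r_*)$. This proves the first inequality of (5.2).

For the second, recall that $L\ge r-C\psi(r)$. If $r$ exceeds a large multiple of $r_*+q+t$, this lower bound is at least $r/2\ge r_*$. Otherwise it is at least $r_*-C\psi(r_*)$. Integration over $t$ gives (1.2). $\square$

COROLLARY 5.2. *Consider any sequence of problems with $\kappa$ bounded and $q/r_*\to0$. If $G$ is used, suppose also that (1.1) holds with $\eta\to0$. Then $L(\hat A)/\min_{\mathcal A}L\to1$ in probability.*

PROOF. With $t=r_*^{1/2}$ we have $t\to\infty$ and $\psi(r_*)/r_*\to0$. $\square$

The square root term in (1.2) can be removed by mixing. We use the $Q$-aggregation rule studied by Dai, Rigollet, Xia and Zhang (2014), Bellec (2018) and Bellec and Yang (2020). Inequality (5.4) below comes from that work. For a probability measure $w$ on $\mathcal A$ let $A_w=\int A\,dw$. Let $\hat w$ minimise
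$$U(A_w)+\tfrac12\int|(A-A_w)y|^2\,dw(A),$$
and put $\tilde A=A_{\hat w}$.

THEOREM 5.3. *If $v$ is known, then $EL(\tilde A)\le r_*+C\,\Pi(r_*)$.*

PROOF. Let $A_0$ minimise $r$ over $\mathcal A$. The criterion is $\frac12|A_wy|^2$ plus an affine function of $w$. Its value at the point mass at $A_0$ therefore exceeds its minimum by at least $\frac12|(\tilde A-A_0)y|^2$. Equivalently,
$$U(\tilde A)-U(A_0)\le-\tfrac12\int|(A-A_0)y|^2\,d\hat w(A). \tag{5.4}$$

Use Theorem 4.1 with this $A_0$, with $f_0=A_0F$ and with $r_0=r_*$. Now $b+B\varepsilon=(A-A_0)y$, and the hypothesis of that theorem follows from the triangle inequality in $L^2$. Expanding $U$ in (5.4) gives
$$L(\tilde A)-L(A_0)\le\sup_{\mathcal A}\big(2X-\tfrac12Y-\tfrac12\rho^2\big).$$
For every $\alpha>0$ we have $\Pi(\rho^2)\le\alpha\rho^2+C_\alpha q$. So the supremum is at most $C\{\Pi(r_*)+t\}$ with probability at least $1-e^{-t}$. Integrate over $t$ and use $EL(A_0)=r_*$. $\square$

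NOTES. 1. Suppose that $F$ is itself drawn from $N(0,K_\theta)$, independently of the errors, with $\theta$ unknown. The best linear predictor, which knows $\theta$, has risk $r_B=\operatorname{tr}A_\theta$. With $\mathcal A=\mathcal B$, the mean of $r_*$ is at most $r_B$. Since $\Pi$ is concave, the mixture has overall risk at most $r_B+C\,\Pi(r_B)$. This holds in every variance components model with known error variance, however unbalanced, and whether or not $\theta$ is identifiable.

2. The theorems concern global minimisers. They say nothing about the work needed to find them, and no attempt has been made to obtain small constants.

**6. Choice of the parameters: the grid case.** Barry's prior is built from the covariance
$$h(x,x')=\tfrac13+\tfrac12(x^2+x'^2)-\max(x,x').$$
At the points $x_i=(2i-1)/2m$, $1\le i\le m$, the matrix $(h(x_i,x_j))$ has constant row sums, and so commutes with the matrix of ones. On a product of such grids, his matrices are Kronecker products of these two kinds of matrix. They therefore commute.

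Call $\mathcal A$ *unrestricted* if, for some fixed $\theta^0\ge0$, it is the closure of the set of limits $\lim_{s\to\infty}A_{\theta+s\theta^0}$, $\theta\in[0,\infty)^q$. Thus some components may have flat priors, and the remaining variances are free.

THEOREM 6.1. *If $K_1,\dots,K_q$ commute, $\mathcal A$ is unrestricted and $\hat A$ minimises $U$, then*
$$EL(\hat A)\le r_*+C\{(qr_*)^{1/2}+q\}.$$

PROOF. Write $S=I-A$. With $X$ as in (5.3),
$$X(A)=-\varepsilon'SF+(\varepsilon'A\varepsilon-\operatorname{tr}A).$$
Comparing $\hat A$ with a minimiser of $r$ gives $EL(\hat A)\le r_*+2EX(\hat A)$.

Fix $t\ge1$. By Theorem 5.1, with probability at least $1-2e^{-t}$ the matrix $\hat A$ lies in
$$\mathcal A_\Delta=\{A\in\mathcal A:r(A)\le r_*+\Delta\},\qquad\Delta=C\psi(r_*).$$
Choose $R=C(r_*+q+t)$ larger than both $r_*+\Delta$ and $q+t$. Every member of $\mathcal A_\Delta$ is a limit of matrices $A_\theta$ with $r(A_\theta)\le R$. It suffices to prove
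$$\Big\|\sup_{\mathcal A_\Delta}|X|\Big\|_t\le C\{R(q+t)\}^{1/2}, \tag{6.1}$$
for Markov's inequality and integration over $t$ then give the theorem. By Lemma 4.2 we need only bound the suprema of $|\tilde g'Ag|$ and $|g'SF|$. After a rotation we may suppose that the $K_j$ are diagonal.

*The quadratic term.* For a vector $x$ let $a(x)=\sup_{\Theta(R)}(|P_Vx|+|M_\theta x|)$, where $P_V$ projects onto the subspace of the class of $\theta$. For $\chi(s)=1-s$ or $\chi(s)=s^{1/2}$, we claim that
$$\log\mathcal N(\delta,\{\chi(S_\theta)x:\theta\in\Theta(R)\})\le Cq\log\{2+a(x)/\delta\}. \tag{6.2}$$

Fix a class. On the coordinates in $V$, the functions $i\mapsto\chi(S_\theta)_{ii}$ are bounded by one. They are obtained by a fixed monotone transformation from a linear space of dimension at most $q$. The covering bound for VC-subgraph classes, with weights $x_i^2$, gives the claim for these coordinates [van der Vaart and Wellner (1996), Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18]. On the other coordinates, the distance between two of the vectors is at most $|M_\theta x-M_{\theta'}x|$. The vectors $M_\theta x$ lie in a ball of radius $a(x)$ in a space of dimension at most $q$. This proves (6.2).

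We have $|A_\theta g|\le a(g)$. Also $\|a(g)\|_t\le CR^{1/2}$, by (4.2) and the same concentration argument for $|P_Vg|$. Conditioning on $g$ and using (3.1) and (6.2) bounds the quadratic term as in (6.1).

*The linear term.* Take $A,A^\circ\in\mathcal A_\Delta$, and let $s_i,s_i^\circ$ be the diagonal entries of $S,S^\circ$. Averaging two parameter vectors replaces these entries by their harmonic means. By continuity, $\mathcal A$ contains the smoother having these harmonic means in place of the $s_i$.

The harmonic mean is at most the arithmetic mean, and falls short of it by at most $(\sqrt{s_i}-\sqrt{s_i^\circ})^2$. Since $r(A)=\sum\{s_i^2F_i^2+(1-s_i)^2\}$, it follows that
$$r_*\le\tfrac12\{r(A)+r(A^\circ)\}-\tfrac14|(S-S^\circ)F|^2+2\sum_i\big(\sqrt{s_i}-\sqrt{s_i^\circ}\big)^2 .$$
Hence
$$|(S-S^\circ)F|^2\le4\Delta+8\sum_i\big(\sqrt{s_i}-\sqrt{s_i^\circ}\big)^2 .$$
Apply (6.2) with $\chi(s)=s^{1/2}$ and $x=(1,\dots,1)'$, for which $a(x)\le CR^{1/2}$. For $\delta\ge3\Delta^{1/2}$ we obtain
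$$\log\mathcal N(\delta,\{SF:A\in\mathcal A_\Delta\})\le Cq\log(2+R^{1/2}/\delta).$$
For smaller $\delta$, (3.2) gives the same bound with $C\,\Pi(R)$ added. By (3.1),
$$\Big\|\sup_{\mathcal A_\Delta}|g'SF|\Big\|_t\le C\{R(q+t)\}^{1/2}+C\{\Delta\,\Pi(R)\}^{1/2}.$$
Put $l=\log(3+R/q)$. Then $\Delta^2\le CR(q+t)l$, and so
$$\Delta^2\Pi(R)^2\le CR(q+t)q^2l^3\le CR^2(q+t)^2 .$$
This proves (6.1). $\square$

**7. Lower bounds.** Choosing among many fixed vectors costs any estimator a logarithm, and costs a selection rule considerably more; see Rigollet and Tsybakov (2012). We show that two variance components can imitate such a choice.

THEOREM 7.1. *Let the errors be standard normal, let $\mathcal A=\mathcal B$, and let $q\ge2$ and $R\ge254$. There is an absolute constant $c>0$ for which the following hold.*

(a) *For some $N$ and $K_1,\dots,K_q$, every estimator $\hat F$ satisfies*
$$E|\hat F-F|^2\ge r_*+c\min\{R,\Pi(R)\}$$
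*at some $F$ with $r_*\le R$.*

(b) *For some $N$ and $K_1,\dots,K_q$, every data-dependent $\hat A\in\mathcal B$ satisfies*
$$EL(\hat A)\ge r_*+c\min[R,\{R\,\Pi(R)\}^{1/2}]$$
*at some $F$ with $r_*\le R$.*

PROOF. We first take $q=2$. Let $m=2n-1$ with $n\ge64$, and work in $\mathbb R^m\oplus\mathbb R^{m+1}\oplus\mathbb R^{m'}$. Subscripts 1, 2, 3 on $y$ and on the residual vector $s$ refer to these blocks.

Let $u_0,\dots,u_m$ be the coordinate vectors of the middle block, and let $a>0$. Let $\Gamma$ be the polygonal path through $au_0,\dots,au_m$, and let $W$ have columns $a(u_i-u_{i-1})$, $1\le i\le m$. With $D=\operatorname{diag}(\lambda^{-1},\dots,\lambda^{-m})$, put
$$K_1=\begin{pmatrix}D&\omega DW'&0\\ \omega WD&\omega^2WDW'&0\\0&0&0\end{pmatrix},\qquad K_2=\begin{pmatrix}I&0&0\\0&0&0\\0&0&\omega^{3/2}I\end{pmatrix}.$$
The mean vectors are
$$F=(\omega^{-1}\mathbf 1+\xi,\ \zeta_j-au_0,\ 0),\qquad\zeta_j=b(u_{2j-2}+u_{2j-1}),\qquad b^2=\tfrac14\log n,$$
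where $\xi\in[-T,T]^m$ and $1\le j\le n$. With $m$ and $a$ fixed, we take $\lambda$, $T$ and $m'$ large and then $\omega$ small. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small in this way.

*The prior.* Let $j$ be uniform. Independently, let the coordinates of $\xi$ be independent with density $T^{-1}\cos^2(\pi x/2T)$. By the van Trees inequality, every estimator has Bayes risk at least $m/(1+\pi^2/T^2)=m-o(1)$ on the first block.

Consider a rule, possibly randomised, that names at most two values of $j$. Let $E_j$ be the event that it names $j$. Let $P_j$ be the law of the data given $j$, and $P_0$ the law with $\zeta_j$ replaced by zero. By the Cauchy–Schwarz inequality, the probability that the true value is named is
$$\frac1n\sum_jP_j(E_j)\le\frac1n\sum_j\{e^{2b^2}P_0(E_j)\}^{1/2}\le(2e^{2b^2}/n)^{1/2}\le\tfrac12 . \tag{7.1}$$

*The smoothers.* Put $s=S_\theta y$ and $z=\theta_1D(s_1+\omega W's_2)$. The equation $(I+K_\theta)s=y$ gives
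$$y_1=(1+\theta_2)s_1+z,\qquad y_2=s_2+\omega Wz .$$
Let $\tau=\theta_1/(1+\theta_2)$ and $H_\tau=\tau D(I+\tau D)^{-1}$. Eliminating $s$, we find
$$\omega z=H_\tau\{\omega y_1+(1+\theta_2)\omega^2W'(y_2-\omega Wz)\}.$$
Uniformly in $\theta_1$, $\xi$, $j$ and $\theta_2\le\omega^{-3/2}$, this gives $|\omega z-H_\tau\mathbf 1|=O(\omega^{1/2})(1+|\varepsilon|)$. To the same accuracy, the fit on the middle block is $WH_\tau\mathbf 1$.

The diagonal entries of $H_\tau$ are nonincreasing, and all but at most one are within $\lambda^{-1/2}$ of 0 or 1. So $au_0+WH_\tau\mathbf 1$ is within $o(1)$ of $\Gamma$, uniformly in $\tau$. For $\tau=\lambda^{2j-1}$ it is within $o(1)$ of $\frac12a(u_{2j-2}+u_{2j-1})$.

Take this $\tau$ and $\theta_2=\omega^{-5/4}$. Then $s_1$ and the fit on the third block both tend to zero in mean square as $\omega\to0$. Hence, uniformly in $\xi$ and $j$,
$$r_*\le m+\tfrac12a^2-2ab+2b^2+o(1). \tag{7.2}$$

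*Arbitrary estimators.* Take $a=2b$, so that $r_*\le m+o(1)$. The $\zeta_j$ are at distance $2b$ from each other. Apply (7.1) to the rule that names the nearest one. It shows that any estimator has Bayes risk at least $b^2/2$ on the middle block. The average excess risk is therefore at least $b^2/4\ge c\log m$.

*Selection rules.* Take $a=m^{1/2}$. Let $\hat x$ be a point of $\Gamma$ nearest to $au_0$ plus the middle block of $\hat Ay$. Note that $|x-\zeta_j|^2\le a^2+2b^2$ for every $x\in\Gamma$.

If $\theta_2>\omega^{-3/2}$, the loss on the third block is at least $|y_3|^2/4$. This exceeds $a^2+2b^2$ with probability $1-o(1)$. If $\theta_2\le\omega^{-3/2}$, the approximation above applies. Both statements pass to limits of the $A_\theta$. The Bayes risk on the last two blocks is thus at least $E|\hat x-\zeta_j|^2-o(1)$.

For $x\in\Gamma$ we have $|x|^2\ge a^2/2$ and $x'\zeta_j\le ab$. Moreover $x'\zeta_j=0$ for all but at most two values of $j$. By (7.1),
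$$E|\hat x-\zeta_j|^2\ge\tfrac12a^2-ab+2b^2 .$$
Comparing with (7.2), the average excess risk is at least $ab/2\ge c(m\log m)^{1/2}$. In both constructions $r_*\le2m$.

*General $q$.* Put $k=\min(\lfloor q/2\rfloor,\lfloor R/254\rfloor)$, and let $m$ be the largest odd integer not exceeding $R/(2k)$. Then $m\ge127$. Take $k$ copies of the construction on orthogonal spaces, with separate parameters and independent priors. Set any remaining matrices equal to zero.

The values of $r_*$ add, and their sum is at most $R$. For any one copy, the other copies supply only independent randomisation, so the lower bounds add too. This gives $ck\log m$ in (a) and $ck(m\log m)^{1/2}$ in (b). If $k=\lfloor q/2\rfloor$, these have the orders $\Pi(R)$ and $\{R\,\Pi(R)\}^{1/2}$. Otherwise both have order $R$. $\square$

NOTES. 1. Consider all problems with $q\ge2$ components, normal errors and $r_*\le R$, and let $R\to\infty$. By (1.2) and part (a), the excess risk can be made $o(R)$ uniformly if and only if $q=o(R)$. In that case Mallows' criterion achieves it. The matrices above were constructed for the purpose. We do not claim that the logarithm is needed for any particular spline model.

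2. It matters that covariances are added. If overlapping penalties are added instead, the smoother is $Z(Z'Z+\sum c_jP_j)^{-1}Z'$ for an $N\times n$ matrix $Z$. Lemma 3.1 then applies directly, with $m=2n$ and $\nu=1$. The same proofs give (1.2) and (1.3) with $\Pi(r_*)+\Pi(n)$ in place of $\Pi(r_*)$.

The dependence on $n$ is real. Take $Z=I$, $P_1=\operatorname{diag}(\lambda^i)$ and $P_2=\operatorname{diag}(\lambda^{-i})$ with $\lambda$ large. This family comes arbitrarily close to the projection onto any one coordinate. So $r_*\le2$ when $F$ has a single nonzero entry, equal to $(\frac12\log N)^{1/2}$. By the argument of (7.1), every estimator has risk at least $c\log N$ at some such $F$ when $N\ge64$.

**8. Regression with Brownian sheet priors.** We now allow a general $v$. Let $\mathbf x_1,\dots,\mathbf x_N$ be any points of $[0,1]^d$, and let $F_i=\Phi(\mathbf x_i)$. For each subset $\alpha$ of $\{1,\dots,d\}$ put
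$$K_\alpha=\Big(\prod_{j\in\alpha}h(x_{ij},x_{i'j})\Big)_{i,i'} .$$
Barry's estimate is the limit of $A_\theta y$ as $\theta_\emptyset\to\infty$. Thus $q=2^d$, and the other $\theta_\alpha$ are the reciprocals of his smoothing parameters.

The kernel has the expansion $h(x,x')=\sum_{k\ge1}2\cos(\pi kx)\cos(\pi kx')/(\pi k)^2$. Let $\phi_{\mathbf k}$ be the orthonormal product cosine basis on the cube, and let $\lambda_{\mathbf k}=\prod_{k_j>0}(\pi k_j)^{-2}$. For continuous $\Phi$ with coefficients $\Phi_{\mathbf k}$, define
$$J(\Phi)=\sum_{\mathbf k\ne0}\Phi_{\mathbf k}^2/\lambda_{\mathbf k}.$$
When $d=2$ this is Barry's roughness penalty with its three coefficients equal to one.

COROLLARY 8.1. *Let $N\ge4$. Let $\hat A$ minimise $G$ over those of Barry's smoothers, and their limits, that have $\operatorname{tr}A\le N^{1/2}$. For every design and every $\Phi$, Theorem 5.1 holds with $q=2^d$ and $\eta=N^{-1/2}$. If $J(\Phi)<\infty$ and $N\ge N_0(d)$, then*
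$$\frac1NE|\hat Ay-F|^2\le C_d\{v+J(\Phi)\}N^{-2/3}(\log N)^{2(d-1)/3},$$
*where $C_d$ depends only on $d$ and $\kappa$.*

PROOF. Condition (1.1) is immediate, and (1.2) gives $EL(\hat A)\le C(r_*+q)$. To bound $r_*$, set every smoothing parameter equal to
$$\gamma=N^{1/3}(\log N)^{2(d-1)/3}.$$
The vector $AF$ consists of the values of the function $\Psi$ minimising $\sum\{F_i-\Psi(\mathbf x_i)\}^2+\gamma J(\Psi)$. Comparison with $\Psi=\Phi$ gives $|(I-A)F|^2\le\gamma J(\Phi)$, as in Craven and Wahba (1979).

The cosine expansion writes $K_\theta$ as a sum of matrices $K^{\mathbf k}$ of rank at most one. Each satisfies $\operatorname{tr}(K^{\mathbf k}S_\theta)\le\min(1,\operatorname{tr}K^{\mathbf k})$. Since $\phi_{\mathbf k}^2\le2^d$,
$$\operatorname{tr}A^2\le\operatorname{tr}A\le1+\sum_{\mathbf k\ne0}\min(1,2^dN\lambda_{\mathbf k}/\gamma).$$
The number of $\mathbf k$ with $\lambda_{\mathbf k}\ge u$ is at most $C_du^{-1/2}\{\log(2+1/u)\}^{d-1}$. Therefore
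$$\operatorname{tr}A\le C_d(N/\gamma)^{1/2}(\log N)^{d-1}=C_d\gamma .$$
For large $N$ this smoother lies in the region searched, and so $r_*\le\gamma\{C_d+J(\Phi)/v\}$. $\square$

For $d=2$ this is the rate in Corollary 6.3 of Barry (1986). He obtained it for grids and for variances fixed in advance, assuming only uncorrelated errors. With independent sub-Gaussian errors, generalised cross validation over the stated region attains it at every design, without knowledge of $v$. This answers his question in terms of risk. We make no assertion about the orders of the individual selected parameters, which at an arbitrary design need not be determined by the smoother.
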